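# Statistical Mechanics of Learning from a Single Trajectory: Gaussian Process Regression on Mixing Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Malzahn–Opper equations for Gaussian process regression to stationary time series, and prove them with a finite sample error bound. We assume a bounded kernel and labels, exponential strong mixing on a time scale short compared with the sample, a bound on the weight of short stretches of data, and near orthogonality of independent stretches in feature space. No Gaussian, linear or separable structure is assumed. The equations give the bias, the variance and the posterior variance. Under a condition on pairs of inputs, they also give the error in forecasting the next observation. When local kernel matrices concentrate, they reduce to a formula in terms of power spectra, which we evaluate for random walks on the hypercube and for delay lines.

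---

The learning curve of a kernel machine can often be computed from a few self-consistent equations. Malzahn and Opper [1] obtained such equations for a general data distribution by a variational replica calculation, with order parameters that are functions of the input. Simpler equations with scalar order parameters [2] have since been proved for features whose quadratic forms concentrate [3,4], and departures from Gaussian behavior have been analyzed [5]. All of this work concerns independent examples. Among the problems left open in [1] is a theory for dependent data, such as the hidden Markov processes of time series prediction.

Sharp results for dependent data remain close to the Gaussian linear model. The risk of ridge regression, including forecasts, is known for Gaussian features whose covariance is the product of a spatial and a temporal factor [6]. Linear images of independent variables are treated in [7]. Gaussian universality has been proved for logistic regression under dependence, given a normal approximation for projections of the data [8], and limiting spectra are known for linear time series [9]. A nonlinear kernel destroys the product structure, however, because features of different degree decorrelate at different rates. We will also see that covariances alone do not determine the learning curve.

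In this Letter we give equations for general mixing dynamics. The single example of the independent theory is replaced by a window of the series, and the local order parameter becomes a random matrix. The proof has to overcome two difficulties. The usual coupling to independent blocks [10] needs mixing in total variation, which a spectral gap does not provide. In addition, the windows grow with the sample, so the cavity method must control large matrices.

Let $(x_t,y_t)$ be a stationary sequence with $|y_t|\le1$, observed for $t=1,\dots,m$. We use a Gaussian process prior with kernel $K$ and noise parameter $\sigma^2$. Write $K(x,x')=\sigma^2\langle\phi(x),\phi(x')\rangle$, with $\phi$ in a separable Hilbert space and $\|\phi\|^2\le m$. For a vector $R$ and an operator $X$, put $R(x)=\langle R,\phi(x)\rangle$ and $X(x,x')=\langle\phi(x),X\phi(x')\rangle$. The posterior has mean $\hat w(x)$ and covariance $\sigma^2\hat G(x,x')$, where

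$$\hat G=\Big(1+\sum_{t\le m}\phi_t\phi_t^*\Big)^{-1},\qquad \hat w=\hat G\sum_{t\le m}\phi_ty_t,\qquad\phi_t=\phi(x_t).\tag{1}$$

The labels need not follow the model. The exact order parameters are $\bar G=\mathbb E\hat G$, $\bar R=\mathbb E\hat w$ and $\bar V=\operatorname{Cov}\hat w$. Square brackets denote averages over a fresh copy of the series. The generalization error is $\varepsilon=\mathbb E[(y-\hat w(x))^2]$.

A *window* consists of $\ell$ consecutive observations. Let $\Phi$ be the operator whose rows are its features, let $\mathbf y$ be its label vector, and put $N=m/\ell$. The window equations are

$$G^{-1}=1+N[\Phi^*C\Phi],\qquad C=(1+\Phi G\Phi^*)^{-1},\tag{2}$$

$$R=G\,N[\Phi^*C\mathbf y],\qquad r=\mathbf y-\Phi R,\tag{3}$$

$$V=G\,N\big[\Phi^*C\,(rr^*+\Phi V\Phi^*)\,C\Phi\big]\,G.\tag{4}$$

For $\ell=1$ these are the equations of [1] for the square loss. Equation (2) has the form of an operator valued free compound Poisson law [11]. In physical terms, the rest of the trajectory acts on a window as a new prior, with kernel $\sigma^2G$ and a random center of mean $R$ and covariance $V$. The dependence inside the window is treated exactly.

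**Lemma 1.** *Equations (2)–(4) have a unique solution with $G$ positive and $V$ of trace class.*

*Proof.* We use a contraction argument of the type in [12]. The map $\mathcal T(X)=(1+N[\Phi^*(1+\Phi X\Phi^*)^{-1}\Phi])^{-1}$ is monotone on positive operators, with values between $(1+m^2)^{-1}$ and $1$. Suppose $\|\Phi X\Phi^*\|\le\Lambda$, and let $\lambda'=1+(\lambda-1)\Lambda/(1+\Lambda)$. For $0\le z\le\Lambda$, the ratio $(1+\lambda z)/(1+z)$ lies between $1$ and $\lambda'$. Hence

$$\mathcal T(\lambda X)\preceq\lambda'\mathcal T(X)\ \ (\lambda\ge1),\qquad \mathcal T(\lambda X)\succeq\lambda'\mathcal T(X)\ \ (0<\lambda\le1).\tag{5}$$

On the range of $\mathcal T$ we may take $\Lambda=\ell m$. The least value of $\lambda-1$ for which $X/\lambda\preceq Y\preceq\lambda X$ then shrinks under $\mathcal T$ by the factor $\Lambda/(1+\Lambda)$. So all orbits converge to a single fixed point $G$.

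Write (4) as $V=V_0+\mathcal L(V)$, with $\mathcal L$ linear and positive. Since $C\Phi G\Phi^*C\preceq\frac{\Lambda}{1+\Lambda}C$,

$$\operatorname{tr}G^{-1}\mathcal L(V)\le\tfrac{\Lambda}{1+\Lambda}\operatorname{tr}G^{-1}V\qquad(V\succeq0).\tag{6}$$

Thus $\mathcal L$ contracts the trace norm $\|G^{-1/2}VG^{-1/2}\|_1$ on self-adjoint operators. ∎

Our assumptions involve an integer $\tau\ge1$ and numbers $L\ge\log^7m$ and $\eta>0$. Put

$$\Sigma=[\phi\phi^*],\qquad B=(1+m\Sigma/L)^{-1},\qquad\psi=B^{1/2}\phi,\qquad\Psi=\Phi B^{1/2}.$$

The operator $B$ suppresses the directions that are easily learned. Let $\alpha(k)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over all $t$ and all events $E,E'$ determined by the times $\le t$ and $\ge t+k$ respectively.

- **(A1) Mixing.** $\alpha(k)\le e^{-k/\tau}$ for $k\ge\tau$.
- **(A2) Weight.** The matrix $(B(x_s,x_t))_{1\le s,t\le\tau}$ has norm at most $L/\log^7m$, with probability at least $1-e^{-\log^2m}$.
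- **(A3) Incoherence.** For each fixed operator $A$ with $\|A\|\le1$, two independent windows satisfy $\|\Psi A\Psi'^*\|\le\eta$ with probability at least $1-e^{-\log^2m}$.

Condition (A1) holds for a hidden Markov process on any state space whose transition operator has norm at most $1-1/\tau$ on centered $L^2$ functions. Condition (A2) is automatic if $L\ge\tau\sup\|\phi\|^2\log^7m$. Theorem 2 will derive (A3) from the distribution of a single input.

**Theorem 1.** *There are absolute constants $c_0,m_0$ with the following property. Assume (A1)–(A3), $m\ge m_0$, and*

$$\delta:=L^{c_0}\theta\le1,\qquad\theta:=\eta+\sqrt{\tau/\ell}+\sqrt{\ell/m}.$$

*Then $[|\bar G(x,x)-G(x,x)|]$, $[(\bar R(x)-R(x))^2]^{1/2}$ and $[|\bar V(x,x)-V(x,x)|]$ are at most $\delta$, and*

$$\big|\,\varepsilon-[(y-R(x))^2+V(x,x)]\,\big|\le\delta.\tag{7}$$

In the proofs, $u\lesssim v$ means $u\le L^{O(1)}v$, and $\tilde O(v)$ denotes a term of size $\lesssim v$. The exponents are absolute and $c_0$ is chosen last, so $\theta$ is below any fixed power of $1/L$ that we need. A quantity is *negligible* if it is at most $e^{-c\log^2m}$ for an absolute $c>0$. We write *w.h.p.* for "outside an event of negligible probability". Such events can be ignored when averaging variables bounded by $m^{O(1)}$. This covers all the averages below except the $p$th moments, where we truncate explicitly. We fix

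$$p=2\lceil\log^2m\rceil,\qquad q=\lceil L\log^2m\rceil,\qquad g=\lceil\tau L^2\rceil.$$

We also change coordinates, replacing each vector $w$ by $B^{-1/2}w$ and each covariance $X$ by $B^{-1/2}XB^{-1/2}$. Then $\phi$ becomes $\psi$, and the leading $1$ in (1), in $G^{-1}$ and in $\mathcal T$ becomes $B$. Moreover

$$m[\psi\psi^*]=N[\Psi^*\Psi]=L(1-B)\preceq L.\tag{8}$$

For a set $I$ of times, let $M_I=B+\Psi_I^*\Psi_I$, $Q_I=M_I^{-1}$ and $w_I=Q_I\Psi_I^*\mathbf y_I$. We always have $\|Q_I\|\le1+m^2$.

To *cut* the series at some time means to make the parts before and after it independent, keeping their laws. Cuts do not increase $\alpha$, as one sees by conditioning on the detached parts. Bounded Hilbert space valued variables on opposite sides of a gap of length $k$ satisfy [13]

$$|\mathbb E\langle u,v\rangle-\langle\mathbb Eu,\mathbb Ev\rangle|\le O(\alpha(k))\,\|u\|_\infty\|v\|_\infty.$$

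Consider a monomial $F=\prod_i\langle u_i,v_i\rangle$ in which each vector depends on only one side of the gap. The factors that cross the gap combine into one inner product of two tensor products. A cut in the gap therefore changes $\mathbb EF$ by at most

$$O(\alpha(k))\prod_i\|u_i\|_\infty\|v_i\|_\infty.\tag{9}$$

This bound is independent of dimension and will take the place of a coupling. Call $I\subset\{1,\dots,m\}$ *spaced* if it is a union of intervals separated by gaps of at least $g$ points.

**Lemma 2.** *Let $I$ be spaced, with cuts in any of its gaps. Then w.h.p. $\|\Psi_I^*\Psi_I-\mathbb E\Psi_I^*\Psi_I\|\le L/4$.*

*Proof.* Divide time into blocks of length $g_0=\lceil\tau\log^4m\rceil\le g$. Let $X_j$ be the contribution of block $j$ to $\Psi_I^*\Psi_I$. By (A2), w.h.p. $\|X_j\|\le\beta:=2L/\log^3m$. Set $X_j$ to zero when this fails, which changes its mean negligibly.

Let $Y$ be the sum of $X_j-\mathbb EX_j$ over even $j$. Expanding $\operatorname{tr}Y^p$ and applying (9) shows that making these blocks independent changes its mean by at most $m^{O(p)}\alpha(g_0)\le1$.

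For independent blocks we follow Rudelson's symmetrization argument. The matrix Khintchine inequality [14] states that, for random signs $\epsilon_j$ and self-adjoint matrices of size at most $m$,
$$\mathbb E_\epsilon\operatorname{tr}\Big(\sum\epsilon_jX_j\Big)^p\le m\,p^{p/2}\Big\|\sum X_j^2\Big\|^{p/2}.$$
Our $X_j$ have a joint range of dimension at most $m$, and $\sum X_j^2\preceq\beta\sum X_j$. Thus $z=(\mathbb E\operatorname{tr}Y^p)^{1/p}$ obeys $z^2\le4m^{2/p}p\beta(L+z)$, which gives $z=O(L/\sqrt{\log m})$. Markov's inequality yields $\|Y\|\le L/10$ w.h.p. under the original law. The odd blocks are treated in the same way. ∎

Combining the lemma with (8) and $M_I\succeq B+\Psi_I^*\Psi_I/L$, we have w.h.p.

$$\|\Psi_I\|^2\le\tfrac54L,\qquad\text{and}\qquad\|Q_I\|\le4,\ \ \|w_I\|\lesssim\sqrt m\quad\text{if }|I|\ge m/2.\tag{10}$$

A single window has $\|\Psi\|^2\le L/2$ w.h.p.

Call a random variable *simple* if it is a sum of $m^{O(1)}$ products of $O(1)$ factors of the following kind. Each factor is a label or has the form $\langle u,A_1\cdots A_jv\rangle$ with $j=O(1)$. Here $u,v$ are features or fixed vectors, each $A_i$ is $Q_I$ or a fixed operator, and all norms are $m^{O(1)}$. The features and labels come from $I$, or from one further interval that follows $I$ after a gap of at least $g$ points.

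**Lemma 3.** *If $I$ is spaced and $|I|\ge m/2$, then cutting in all the gaps changes the mean of a simple variable negligibly.*

*Proof.* We make one cut at a time. Let $I_\pm$ be the parts of $I$ on its two sides, and let $\chi_\pm$ be the indicator of $\|\Psi_{I_\pm}\|^2\le5L/4$. Replace every $Q_I$ in the variable by

$$\pi(M_I)=\frac1{3L}\sum_{j<q}\Big(1-\frac{M_I}{3L}\Big)^j,\tag{11}$$

and multiply the result by $\chi_-\chi_+$. When $\chi_-\chi_+=1$ we have $0\preceq M_I\preceq3L$, so the new variable is still bounded by $m^{O(1)}$. By (10), it is w.h.p. negligibly close to the old one, both before and after the cut. Now expand it into monomials. By (9), the cut changes its mean by at most $m^{O(q)}\alpha(g)\le\exp\{O(L\log^3m)-L^2\}$, which is negligible. ∎

*Proof of Theorem 1. Step 1: reduction to independent windows.* Alternately keep $\ell$ points and delete $g$ points, with a uniformly random offset. Let $I$ be the kept set and $J$ the deleted set. The training residuals $\hat r_t=y_t-\hat w(x_t)$ satisfy $\|\hat r\|^2\le m$, and the normal equations give $\hat w-w_I=Q_I\Psi_J^*\hat r_J$. Each point is deleted with probability at most $g/\ell$. Hence, averaging also over the offset,

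$$\mathbb E\|\hat w-w_I\|^2\lesssim\theta^2m.\tag{12}$$

Fix the offset. By Lemma 3 and duality, making the kept intervals independent changes $\mathbb EQ_I$, $\mathbb Ew_I$ and $\mathbb Ew_Iw_I^*$ negligibly, the last in trace norm.

Next remove the set $J'$ formed by the at most two incomplete windows. This leaves $n$ independent windows, with $0\le1-n/N\lesssim\theta^2$. Let $Q$ and $w$ be their resolvent and predictor. Then $w_I-w=Q_I\Psi_{J'}^*(\mathbf y_{J'}-\Psi_{J'}w)$. By independence and (8), its mean square norm is $\lesssim\ell\le\theta^2m$.

Each of the two removals changes the resolvent by an operator of rank $\lesssim\theta^2m$, whose norm is at most $4$ w.h.p. By (8), $[|X(x,x)|]\le L\|X\|_1/m$ for self-adjoint $X$, and by (A2), $[\|\psi\|^2]\le L$. The theorem therefore follows once we show that

$$\|\mathbb EQ-G\|\lesssim\theta,\qquad\|\mathbb Ew-R\|\lesssim\theta\sqrt m,\qquad\|W-V\|_1\lesssim\theta m,\tag{13}$$

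where $W=\mathbb E(w-R)(w-R)^*$. From now on, subscripts on $Q$ and $w$ indicate omitted windows, and $\Psi_j,\mathbf y_j$ belong to window $j$.

*Step 2: the cavity matrix concentrates.* We claim that a fresh window satisfies, w.h.p.,

$$\|\Psi(Q-\mathbb EQ)\Psi^*\|\lesssim\theta.\tag{14}$$

Condition on $\Psi$, with $\|\Psi\|^2\le L/2$. Let $\mathbb E_i$ condition also on the first $i$ windows. The matrix in (14) equals $-\sum_i(\mathbb E_i-\mathbb E_{i-1})Y_i$, where

$$Y_i=\Psi(Q_i-Q)\Psi^*=X_i(1+\Psi_iQ_i\Psi_i^*)^{-1}X_i^*,\qquad X_i=\Psi Q_i\Psi_i^*.$$

Since $Q_i$ is independent of $\Psi$ and $\Psi_i$, (A3) and (10) give $\|X_i\|\le4\eta$ and $\|Q_i\|\le4$ w.h.p. Set $Y_i$ to zero when either bound fails. The resulting change in the sum has negligible mean norm.

The martingale increments now have norm at most $16\eta^2$. Their conditional squares are at most $\mathbb E_{i-1}Y_i^2$. Using $Y_i^2\preceq16\eta^2X_iX_i^*$ and averaging over $\Psi_i$ by (8), this is at most $256\eta^2L\|\Psi\|^2/N$.

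The matrix Freedman inequality [15] says that a self-adjoint $\ell\times\ell$ martingale with increments bounded by $\beta$ and predictable variation bounded by $v$ has norm above $u$ with probability at most $2\ell\exp\{-u^2/(2v+2\beta u/3)\}$. Taking $u=\eta L^2$ proves (14). The same proof applies to $n-1$ windows.

*Step 3: the equation for $G$.* We first establish a stability property. For positive $X$,

$$\|X\|,\|X^{-1}\|\lesssim1,\quad\|\mathcal T(X)^{-1}-X^{-1}\|\lesssim\theta\qquad\Longrightarrow\qquad\|X-G\|\lesssim\theta.\tag{15}$$

Indeed, (5) holds up to negligible terms with some $\Lambda\lesssim1$. For $1\le\lambda\le2$ it gives $\mathcal T(\lambda X)^{-1}\succeq X^{-1}/\lambda'-\tilde O(\theta)$. Since $\lambda-\lambda'=(\lambda-1)/(1+\Lambda)$, some $\lambda=1+\tilde O(\theta)$ satisfies $\mathcal T(\lambda X)\preceq\lambda X$. Iterating $\mathcal T$ gives $G\preceq\lambda X$. The second half of (5) gives the matching lower bound.

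Now take $X=\mathbb EQ_1$, and let $\hat C_j=(1+\Psi_jQ_j\Psi_j^*)^{-1}$. The identity $\Psi_jQ=\hat C_j\Psi_jQ_j$ gives

$$1=B\,\mathbb EQ+n\,\mathbb E\,\Psi_1^*\hat C_1\Psi_1Q_1.$$

By (14), $\hat C_1$ is w.h.p. within $\tilde O(\theta)$ of $(1+\Psi_1X\Psi_1^*)^{-1}$. Between unit vectors $u$ and $v$, this replacement costs
$$\tilde O(\theta)\,n\,\big(\mathbb E\|\Psi_1u\|^2\,\mathbb E\|\Psi_1Q_1v\|^2\big)^{1/2}\lesssim\theta.$$
After the replacement the average factorizes. Also $0\preceq X-\mathbb EQ\preceq\mathbb E\,Q_1\Psi_1^*\Psi_1Q_1$, which has norm $\lesssim1/N$. Thus $\|\mathcal T(X)^{-1}X-1\|\lesssim\theta$, and (15) applies. This proves the first part of (13), and shows that $\|G\|,\|G^{-1}\|\lesssim1$. With $C_j=(1+\Psi_jG\Psi_j^*)^{-1}$ we obtain, w.h.p.,

$$\|\hat C_j-C_j\|\lesssim\theta,\qquad\|\Psi(Q-G)\Psi^*\|\lesssim\theta.\tag{16}$$

*Step 4: the equations for $R$ and $V$.* Put $P=[\Psi^*C\Psi]$ and $h=[\Psi^*C\mathbf y]$, so that $G^{-1}=B+NP$ and $G^{-1}R=Nh$. By (8), $\|P\|\lesssim1/N$, $\|h\|\lesssim\sqrt m/N$ and $\|R\|\lesssim\sqrt m$.

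The cavity residual $e_j=\mathbf y_j-\Psi_jw_j$ has $\mathbb E\|e_j\|^2\lesssim\ell$. So does $w-w_j=Q\Psi_j^*e_j$. The vector

$$\xi_j=\Psi_j^*C_je_j-(h-Pw_j)$$

has mean zero given the other windows. The normal equation $Bw=\sum_j\Psi_j^*\hat C_je_j$ can be written as

$$G^{-1}(w-R)=\sum_j\xi_j+\Delta,\tag{17}$$

$$\Delta=\sum_j\Psi_j^*(\hat C_j-C_j)e_j+\sum_jP(w-w_j)-(N-n)(h-Pw).$$

By (10) and (16), the three terms of $\Delta$ have mean square norms $\lesssim\theta^2m$, $\ell$ and $\theta^4m$. Averaging (17) proves the second part of (13).

For the covariance, take $i\ne j$ and a fixed operator $A$ with $\|A\|\le1$. Define $\xi_i^j$ like $\xi_i$, with $w_{ij}$ in place of $w_i$. It is independent of window $j$ and centered in window $i$. Therefore

$$\mathbb E\langle\xi_i,A\xi_j\rangle=\mathbb E\langle\xi_i-\xi_i^j,A(\xi_j-\xi_j^i)\rangle=\mathbb E\langle(P_i-P)d_j,\,A(P_j-P)d_i\rangle.$$

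Here $P_i=\Psi_i^*C_i\Psi_i$, $d_j=w_i-w_{ij}$ and $d_i=w_j-w_{ij}$.

The vector $d_j$ is independent of window $i$ and has $\mathbb E\|d_j\|^2\lesssim\ell$. Hence $\mathbb E\|\Psi_id_j\|^2\lesssim\ell/N$. By (A3), the term containing both $P_i$ and $P_j$ is w.h.p. at most $\eta\|\Psi_id_j\|\|\Psi_jd_i\|$, so its mean is $\tilde O(\eta\ell/N)$. Each term containing $P$ has mean $\tilde O(\ell N^{-3/2})$. Summing over pairs and taking the supremum over $A$ gives

$$\Big\|\sum_{i\ne j}\mathbb E\,\xi_i\xi_j^*\Big\|_1\lesssim\theta m.$$

In the diagonal sum $n\,\mathbb E\,\xi_1\xi_1^*$, the centering contributes trace $\lesssim\ell$. In the remaining part, write $e_1=r-\Psi_1(w_1-R)$ and average over $w_1$. The mean of $w_1-R$ is $\tilde O(\theta\sqrt m)$, so the mixed terms have trace norm $\lesssim N\sqrt\ell\cdot\theta\sqrt{m/N}=\theta m$. The second moment of $w_1-R$ differs from $W$ by $\tilde O(\sqrt{\ell m})$ in trace norm. Equation (17) now gives

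$$\|W-V_0-\mathcal L(W)\|_1\lesssim\theta m.$$

Up to a negligible term, (6) holds with $\Lambda\lesssim1$. So $(1-\mathcal L)^{-1}$ has norm $\lesssim1$, and the last part of (13) follows. ∎

For time series, the error on a fresh example is not the only quantity of interest. One usually predicts the next observation, which depends on the most recent training points. The same order parameters determine this error too.

Consider $k+1$ consecutive observations, and define $\Phi$ and $r$ for them as before, keeping the solution $G,R,V$ of (2)–(4). Let $a\in\mathbb R^{k+1}$ minimize $a^*(1+\Phi G\Phi^*)a$ subject to $a_{k+1}=1$. This is the innovation filter of the new prior. Let $K_c(x,x')=\sigma^2\langle\phi(x)-[\phi],\phi(x')-[\phi]\rangle$ be the centered kernel.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Assume (A1), $m\ge m_0$, and $K(x,x)\le b\sigma^2$ with $b\ge1$. Suppose that two independent inputs satisfy*

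$$\|K_c(x,x')\|_{L^p}\le\kappa\sigma^2,\qquad p=2\lceil\log^2m\rceil,\qquad\kappa\ge m^{-1/2}.$$

*Put $L=\tau b\log^7m$, $\ell=\lceil\kappa^{-2/3}\rceil$ and $k=\lceil\tau L^4\rceil$. If $\delta:=L^{c_1}\kappa^{1/3}\le1$, then the conclusions of Theorem 1 hold with this $\delta$, and*

$$\Big|\,\mathbb E\big(y_{m+1}-\hat w(x_{m+1})\big)^2-\big[a^*(rr^*+\Phi V\Phi^*)a\big]\Big|\le\delta.\tag{18}$$

Apart from $\tau$, these hypotheses do not involve the dynamics. For example, take a fixed $\sigma$ and a kernel that is a fixed Lipschitz function of $x\cdot x'/d$ on $\{\pm1\}^d$, with $m$ polynomial in $d$. The theorem then covers every process with uniform marginal and $\tau=m^{o(1)}$.

*Proof.* For independent copies $u,u'$ of a bounded random vector, put $T=\mathbb Eu^{\otimes p}$. If $\|A\|\le1$ and $v$ is fixed, then

$$\mathbb E\langle u,Au'\rangle^p=\langle T,A^{\otimes p}T\rangle\le\|T\|^2=\mathbb E\langle u,u'\rangle^p,\qquad\mathbb E\langle u,v\rangle^p\le\|T\|\,\|v\|^p.\tag{19}$$

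Apply this to $u=\phi-[\phi]$ and $A=B$. Since $\|[\psi]\|^2\le L/m$, we get $\|B(x,x')\|_{L^p}\le4L\kappa$. Apply it again to $u=\psi$, and use the Hilbert–Schmidt norm and Markov's inequality. This gives (A3) with

$$\eta=e\,\ell\,\|B(x,x')\|_{L^p}.\tag{20}$$

Condition (A2) is automatic, so Theorem 1 applies with $\theta\lesssim\kappa^{1/3}$. For (18), note that now $k,g\lesssim1$ and $k<\ell$.

Let $\Psi,\mathbf y$ refer to the times $m-k+1,\dots,m+1$. Let $Z$ be the preceding $g$ times, and let $Q_\circ,w_\circ$ be trained on everything before $Z$. Put $e=\mathbf y-\Psi w_\circ$ and $H=1+\Psi Q_\circ\Psi^*$. Let $\hat a$ be the last column of $H^{-1}$ divided by its last entry. The vector $a$ is given by the same expression with $G$ in place of $Q_\circ$.

The normal equations give $\hat w=w_\circ+Q_\circ\sum_t\psi_t\hat r_t$, the sum running over the last $k+g$ training times. Since $H\hat a$ is supported on the last coordinate,

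$$y_{m+1}-\hat w(x_{m+1})=\hat a^*e-\hat a^*\Psi Q_\circ\Psi_Z^*\hat r_Z.\tag{21}$$

*The last term is small.* Let $s$ be a time in $Z$ or later, and let $t\ge s+g$. Apply (9) and (19) to the $p$th power of $\langle Q_\circ\psi_s,\psi_t\rangle$, restricted to the event $\|Q_\circ\|\le4$. This shows that the entry is $\tilde O(\sqrt\kappa)$ w.h.p.

Thus $H$ is within $\tilde O(\sqrt\kappa)$ of a matrix of bandwidth $g$ with spectrum in $[1/2,3L]$. As in [16], we approximate the inverse of that matrix by the polynomial (11). It follows that $\hat a$ is within $\tilde O(\sqrt\kappa)$ of a vector supported on the last $qg$ times. These times are at least $g$ away from $Z$, so w.h.p. $\|\Psi_ZQ_\circ\Psi^*\hat a\|\lesssim\sqrt\kappa$.

We bound $\hat r_Z$ by a hole filling iteration. Let $J$ be the last $jg$ training times and $J'$ the preceding $g$. Let $Q',w'$ be trained on the earlier times. Then

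$$\hat r_J=(1+\Psi_JQ'\Psi_J^*)^{-1}\big(\mathbf y_J-\Psi_Jw'-\Psi_JQ'\Psi_{J'}^*\hat r_{J'}\big).$$

Put $\Gamma_j=\mathbb E\|\hat r_J\|^2$. As long as $(j+1)g\le m/2$, (8)–(10) give $\Gamma_j\le\Lambda(jg+\Gamma_{j+1}-\Gamma_j)$ with $\Lambda\lesssim1$. Hence $\Gamma_j\le jg+\frac{\Lambda}{1+\Lambda}\Gamma_{j+1}$. Start from $j=\lceil k/g\rceil+1$, iterate $\lceil(1+\Lambda)\log m\rceil$ times, and use $\Gamma_j\le m$. The result is $\mathbb E\|\hat r_Z\|^2\lesssim1$. The last term of (21) therefore has mean square $\lesssim\kappa$.

*The filter $\hat a$ can be replaced by $a$.* W.h.p.,
$$\|\hat a-a\|\lesssim D_\circ:=\|\Psi(Q_\circ-G)\Psi^*\|_{\rm HS}.$$
Apply the deletion of Step 1 to the times before $Z$, and define $D_I$ and $e_I$ using $Q_I$ and $w_I$. The identity

$$Q_I-Q_\circ=Q_\circ\Psi_J^*(1+\Psi_JQ_I\Psi_J^*)\Psi_JQ_\circ$$

gives $|D_I-D_\circ|\lesssim\|\Psi_JQ_\circ\Psi^*\|_{\rm HS}^2$. For every realization outside a negligible event, the right side is $\lesssim1$ and its average over offsets is $\lesssim\theta^2$. By (8), (9) and (12), we also have $\mathbb E\|e\|^2\lesssim1$ and $\mathbb E\|e-e_I\|^2\lesssim\theta^2$. Since $D_I\lesssim1$ w.h.p.,

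$$\mathbb E\,D_\circ^2\|e\|^2\lesssim\mathbb E\,D_I^2\|e_I\|^2+\theta^2.$$

The variable $D_I^2\|e_I\|^2$ is simple, so Lemma 3 lets us cut all the gaps. Then $D_I\lesssim\theta$ w.h.p. by (16), because (A3) bounds the effect of the incomplete windows by $\tilde O(\eta^2)$. Hence $\mathbb E((\hat a-a)^*e)^2\lesssim\theta^2$.

Finally, (9) allows us to compute $\mathbb E(a^*e)^2$ with $w_\circ$ independent of the last window. The mean and second moment estimates in (13) hold for $w_\circ$, since omitting $k+g$ points preserves $1-n/N\lesssim\theta^2$. Also $\|[\Psi^*aa^*\Psi]\|\lesssim1/m$. Expanding $e=r-\Psi(w_\circ-R)$ proves (18). ∎

The window equations simplify when the kernel matrix of a window is nearly deterministic. We return to the original coordinates to state the result.

For a real stationary sequence $u$, let $\nu_u$ be the symmetric measure on the circle with $\mathbb Eu_0u_t=\int\cos(t\omega)\,d\nu_u$. For a bounded function $c$ and a self-adjoint operator $X$, define $\Sigma\{c\}$ and $S_X$ by

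$$\langle v,\Sigma\{c\}v\rangle=\int c\,d\nu_{v(x)},\qquad S_X(\omega)=\sum_{t\in\mathbb Z}\mathbb E\big\langle\phi_0-[\phi],X(\phi_t-[\phi])\big\rangle\cos t\omega.$$

Both maps preserve positivity, and the series converges by (A1) and (9). The spectral equations are

$$G_*^{-1}=1+m\Sigma\{c\},\qquad c=\frac1{1+S_{G_*}},\qquad U=G_*\,m\Sigma\{1+c^2S_U\}\,G_*.\tag{22}$$

The argument of Lemma 1 gives a unique positive $G_*$. The linear part of the equation for $U$ is a positive map that sends $G_*$ below $\frac{\Lambda}{1+\Lambda}G_*$, where $\Lambda=\sup S_{G_*}$. So $U$ also exists, is unique, and is positive. Let $R_*$ minimize $\|w\|^2+m\int c\,d\nu_{y-w(x)}$.

**Theorem 3.** *Assume the hypotheses of Theorem 1, with $c_0$ large enough. Suppose also that for $X=G_*$ and $X=U$,*

$$\|\Phi X\Phi^*-[\Phi X\Phi^*]\|\le\eta\tag{23}$$

*with probability at least $1-e^{-\log^2m}$. Then $[|\bar G(x,x)-G_*(x,x)|]\le\delta$, and*

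$$\Big|\,\varepsilon-\int\big(1+c^2S_U\big)\,d\nu_{y-R_*(x)}\Big|\le\delta.\tag{24}$$

The error is thus the power spectrum of the unlearned part of the labels, integrated against an amplification factor that depends on frequency.

*Proof.* We use the changed coordinates again. For $0\preceq X\preceq1$, the Toeplitz matrix $T_X=[\Psi X\Psi^*]$ has two parts. The mean of $\psi$ contributes a matrix of norm at most $L/N$. The centered part has norm at most $0.51L$, and by (9) it is negligibly far from having bandwidth $g$.

Let $z_\omega=\ell^{-1/2}(e^{i\omega t})_{t\le\ell}$. The centered part multiplies $z_\omega$ by $S_X(\omega)$, up to negligible terms, except on $2g$ boundary coordinates. Those coordinates involve only $4g$ entries of $z_\omega$. Consequently

$$S_X\le0.6L,\qquad\|T_Xz_\omega-S_X(\omega)z_\omega\|\lesssim\theta.\tag{25}$$

By (8) and the first bound, the map defining $G_*$ sends the operator $3/2$ below $1$. Hence $(1+L)^{-1}\preceq G_*\preceq3/2$, and $\|U\|\lesssim1$.

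For a fixed real symmetric matrix $D$ and a window $\mathbf u$ of a stationary sequence, $[\mathbf u^*D\mathbf u]=\ell\int z_\omega^*Dz_\omega\,d\nu_u$. Put $C_*=(1+\Psi G_*\Psi^*)^{-1}$. For $u_t=\beta y_t-\langle v,\psi_t\rangle$, (23) and (25) give

$$N[\mathbf u^*C_*\mathbf u]\approx m\!\int c\,d\nu_u,\qquad N[\mathbf u^*C_*\Psi U\Psi^*C_*\mathbf u]\approx m\!\int c^2S_U\,d\nu_u,\tag{26}$$

each with error $\lesssim\theta(m\beta^2+\|v\|^2)$.

Take $\beta=0$ in the first relation. Then (15) gives $\|G-G_*\|\lesssim\theta$, so $C$ may replace $C_*$ in (26). Polarization gives $\|R-R_*\|\lesssim\theta\sqrt m$. The second relation gives, in operator norm,

$$G^{-1}UG^{-1}=m[\psi\psi^*]+N[\Psi^*C\Psi U\Psi^*C\Psi]+\tilde O(\theta).$$

Take the trace against $V$, using (4) and $\operatorname{tr}V\lesssim m$. This yields
$$m[V(x,x)]=N[r^*C\Psi U\Psi^*Cr]+\tilde O(\theta m).$$
Equations (26) and (7) complete the proof. ∎

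We apply this to two models on $\{\pm1\}^d$. Fix $a_0\ge1$ and take

$$K=\sum_{j\le a_0}\mu_jZ_j,\qquad Z_j(x,x')=\binom dj^{-1}\sum_{|S|=j}\prod_{i\in S}x_ix_i',\qquad\mu_j\ge0,\quad\sum_j\mu_j\le1.$$

Set $\mu_j=0$ for $j>a_0$. Let $y_t=f(x_t)$, where $|f|\le1$ is arbitrary and has Fourier components $f_j$ of degree $j$.

For $|\rho|<1$, let $\nu_0$ be the unit mass at $\omega=0$. For $j\ge1$, let $d\nu_j=P_j\,d\omega/2\pi$, where
$$P_j(\omega)=\frac{1-\rho^{2j}}{1-2\rho^j\cos\omega+\rho^{2j}}.$$
With $n_j=m/\binom dj$, define $\gamma_j>0$ and $E_j$ by

$$\frac1{\gamma_j}=1+n_j\mu_j\int\frac{d\nu_j}{D},\qquad D=\sigma^2+\sum_{i\ge1}\mu_i\gamma_iP_i,\qquad E_j=1+\sum_{i\ge1}n_i\mu_i^2\gamma_i^2E_i\int\frac{P_i\,d\nu_j}{D^2}.\tag{27}$$

**Corollary.** *There is $c=c(a_0)>0$ such that, for large $d$,*

$$\Big|\varepsilon-\sum_jE_j\gamma_j^2\|f_j\|_2^2\Big|\le d^{-c}$$

*in each of the following cases.*

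*(a) Random walk. The inputs are stationary, and each coordinate flips independently with probability $(1-\rho)/2$ per step. With $\tau=\lceil1/(1-|\rho|)\rceil$, we require $\sigma^2\ge\tau/a_0$ and $\tau d\le m\le d^{a_0}$.*

*(b) Delay line. The inputs are $x_t=(u_t,\dots,u_{t-d+1})$, for independent uniform signs $u_t$. We require $\sigma^2\ge1/a_0$ and $d^{2+1/a_0}\le m\le d^{a_0}$, and set $\rho=0$ in (27).*

*Proof.* Take $L=2a_0\log^7m$. Implicit exponents may now depend on $a_0$.

In (a), distinct Fourier characters are uncorrelated at all lags, and those of degree $j$ have spectral measure $\nu_j$. Thus $G_*$ and $U$ act as scalars on each degree, and $y-R_*(x)=\sum_j\gamma_jf_j(x)$. Equation (22) becomes (27), with $E_j=\int(1+c^2S_U)\,d\nu_j$.

Conditions (A1) and (A2) are immediate. By bounded differences, $Z_j(x,x')$ is within $O(\sqrt{p/d})$ of its mean in $L^p$. This holds for any two inputs of the walk and for independent inputs. The constant term of $B(x,x')$ is at most $L/m$. Choose $\ell=\tau\lceil d^{1/4}\rceil$. Then (20) and the Hilbert–Schmidt bound give (A3) and (23) with $\eta\lesssim d^{-1/4}$.

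In (b), (A1) holds with $\tau=d$. For $s\ne t$, the signs $u_{s-i}u_{t-i}$ are independent and uniform, since the corresponding index pairs form a forest. Let $X$ act as a scalar on each degree. Then $X(x_s,x_t)$ has the same law as for independent inputs, and $X(x,x)$ is constant. Hence $S_X$ is constant, and (22) and (24) coincide with case (a) at $\rho=0$.

For $X=B,G_*,U$, the variable $X(x,x')$ has $L^2$ norm $\lesssim m^{-1/2}$ by (8). A polynomial of degree at most $a_0$ in uniform signs has $L^p$ norm at most $p^{a_0/2}$ times its $L^2$ norm [17]. This proves (A2), and gives (A3) and (23) with $\eta\lesssim\ell/\sqrt m$. Choose $\ell=\lceil d^{1/2}m^{1/4}\rceil$ and apply Theorem 3. ∎

In the random walk, the unlearned degrees act as a ridge that depends on frequency, and the mixing time may be as large as $m/d$. In the delay line, one record of $m+d-1$ random bits gives asymptotically the same error as $m$ independent inputs, which contain $md$ bits.

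The random matrix $C$ in (2) cannot always be replaced by a deterministic one. Take $K=x\cdot x'/d$ with $m/d$ and $\sigma$ fixed. Let the input repeat with probability $\rho\in(0,1)$ and otherwise be drawn afresh. The features have the same covariances as in (a), and Theorem 2 applies. By symmetry $G$ is a scalar $\gamma$. The matrix $\sigma^2\Phi\Phi^*$ is asymptotically block diagonal, with one block of ones for each run. In the limit, (2) becomes

$$1=\gamma+\frac md(1-\rho)\,\mathbb E\frac{\gamma T}{\sigma^2+\gamma T},$$

where $T$ is the geometric run length. As $\sigma\to0$, the limiting posterior variance $\gamma$ tends to $(1-(1-\rho)m/d)_+$, whereas for the walk it tends to $(1-m/d)_+$. No theory based only on covariances can describe both processes.

Some form of incoherence is also needed, even for independent data. For the uniform distribution on $m$ orthonormal features, $\bar G(x,x)\to1-e^{-1}$, while (2) with $\ell=o(m)$ gives $(\sqrt5-1)/2$. Sparse problems of this kind call for a different theory [18].

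Our results concern the square loss and the first two moments of the predictor. We have not proved that the predictions are Gaussian, and we have not optimized the powers of $L$. For support vector machines and other convex losses, the linear filter $C$ should be replaced by a convex minimization over the window. Proving this for growing windows remains open, as does the extension to series with long memory.

**References**

[1] D. Malzahn and M. Opper, Phys. Rev. Lett. **89**, 108302 (2002); cond-mat/0209164.

[2] B. Bordelon, A. Canatar and C. Pehlevan, *Spectrum dependent learning curves in kernel regression and wide neural networks*, ICML (2020).

[3] C. Cheng and A. Montanari, *Dimension free ridge regression*, Ann. Statist. **52** (2024).

[4] T. Misiakiewicz and B. Saeed, arXiv:2403.08938.

[5] C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, arXiv:2604.03146.

[6] A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, arXiv:2408.04607.

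[7] B. Moniri and H. Hassani, *Asymptotics of linear regression with linearly dependent data* (2024).

[8] M. E. Mallory, K. H. Huang and M. Austern, *Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation* (2025).

[9] H. Liu, A. Aue and D. Paul, Ann. Statist. **43**, 675 (2015).

[10] B. Yu, Ann. Probab. **22**, 94 (1994).

[11] R. Speicher, Mem. Amer. Math. Soc. **132**, no. 627 (1998).

[12] C. Louart and R. Couillet, arXiv:1805.08295.

[13] H. Dehling and W. Philipp, Ann. Probab. **10**, 689 (1982). The bound also follows from the scalar covariance inequality and Grothendieck's inequality.

[14] J. A. Tropp, *The expected norm of a sum of independent random matrices: an elementary approach*, High Dimensional Probability VII (2016); M. Rudelson, J. Funct. Anal. **164**, 60 (1999).

[15] J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

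[16] S. Demko, W. F. Moss and P. W. Smith, Math. Comp. **43**, 491 (1984).

[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[18] M. J. Urry and P. Sollich, arXiv:1202.5918.
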